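\documentclass[letterpaper,10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[noadjust]{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\FA}{\mathcal{F}^A}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}

\title{A Short Proof that Vertex-Disjoint Paths Suffice for the Generic
Identifiability of Analytic Acyclic Networks with Full Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vizuete and Hendrickx showed that a directed acyclic network with analytic,
possibly non-additive, node dynamics is generically identifiable when every
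node is measured and the in-neighbors of every node are reached by
vertex-disjoint paths from excited nodes. We give a short, self-contained
proof of this theorem. It shortens the paths one edge at a time, and each step
rests on the fact that a nonzero polynomial in one variable has finitely many
roots. Only one linear coefficient per edge has to be generic, the rest of the
dynamics being fixed arbitrarily. When the node functions have no constant
terms, the exceptional set can be chosen independently of the nonlinear terms.
An example shows that this independence can fail when constant terms are
present.
\end{abstract}

\begin{IEEEkeywords}
Network identifiability, nonlinear systems, vertex-disjoint paths.
\end{IEEEkeywords}

\section{Introduction}

Experiments on a networked system can usually act on only some of its nodes.
Before estimating the local dynamics, one therefore needs to know whether
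ideal data would determine them. For linear networks of known topology in
which every node is excited or every node is measured, the answer for almost
all parameters is given by vertex-disjoint paths \cite{hendrickx2019}, whose
maximum number is the generic rank of a transfer matrix \cite{woude1991}. Such
paths also yield conditions for the informativity of data \cite{hansson2026}.

For nonlinear networks with additive interactions, conditions have been
obtained under full excitation \cite{vizuete2023,vizuete2024full} and under
partial excitation \cite{vizuete2024partial}. Since nonlinear dynamics have
infinitely many degrees of freedom, genericity is expressed through finitely
many Taylor coefficients \cite{vanelli2024,vizuete2025}. In this sense,
Vizuete and Hendrickx \cite[Theorem~1]{vizuete2025} showed that the path
condition of the linear theory remains sufficient for fully measured directed
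acyclic graphs (DAGs) with analytic node functions that need not be additive.

Their proof, the only one we are aware of, has several layers. The additive
part of the network is unfolded in time, and the paths are lifted to the
unfolded digraph. A matrix of derivatives $J$ is attached to this digraph, and
ranks are shown to be generic by expanding determinants in power series. A
submatrix of $(I-J)^{-1}$ is then evaluated on a special linear network, as in
\cite{hendrickx2019}. Finally, the result is transferred from the additive
model to the non-additive one, and the node functions are identified in
topological order.

In this paper, we replace these layers by one induction, carried out directly
on the non-additive network (Proposition~\ref{prop:rank}). Among the endpoints
of the paths, take the last one in topological order. A linear coefficient $t$
on the edge by which its path enters it has no effect on the earlier nodes. A
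Jacobian minor is thus a polynomial in $t$, whose leading coefficient is a
minor for the paths with that edge removed. No unfolded digraph, matrix
inverse, series expansion or special network is needed.

The last step, from a Jacobian of full rank to the uniqueness of an analytic
function, is the one used in \cite{vizuete2024partial,vizuete2025}. The link
between disjoint paths and generic linear independence is classical
\cite{mason1972,lindstrom1973,woude1991}, and the idea of forming generic
combinations one at a time appears in the work of Piff and Welsh on matroids
\cite{piff1970}. We use none of these results: the proof needs only Fubini's
theorem, the inverse function theorem and the identity theorem. The converse
for polynomial functions \cite[Theorem~2]{vizuete2025} is a separate result
that we do not revisit.

\section{Problem formulation}

\subsection{Model class}

We use the model of \cite{vizuete2025}. Let $G=(V,E)$ be a known DAG on
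$V=\{1,\ldots,n\}$, where $(i,j)\in E$ is an edge from $j$ to $i$, and let
$\NN_i$ be the set of in-neighbors of $i$. The nodes are numbered
topologically, so that $j<i$ whenever $j\in\NN_i$. Each edge carries a finite
nonempty set $L_{i,j}$ of nonnegative integer delays. At time $k\in\Z$, the
output of node $i$ is
\begin{equation}\label{eq:model}
y_i^k=u_i^{k-1}+\Phi_i(\x_i^k),\qquad
\x_i^k=\big(y_j^{k-\ell}\big)_{j\in\NN_i,\ \ell\in L_{i,j}}.
\end{equation}
Here $\x_i^k\in\R^{m_i}$, and $\Phi_i:\R^{m_i}\to\R$ is the unknown node
function. A source has $\Phi_i=0$ and nothing to identify. If $i$ is excited,
the samples $u_i^k$ are free real variables, and otherwise they are zero. We
write $\uu$ for the collection of free samples, and $\FA$ for the class of
families $\Phi=(\Phi_i)_{i\in V}$ in which each $\Phi_i$ is real analytic on
$\R^{m_i}$.

Repeated substitution in \eqref{eq:model} expresses $y_i^k$ as an analytic
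function of finitely many samples,
\begin{equation}\label{eq:measured}
y_i^k=u_i^{k-1}+F_i^k(\uu),
\end{equation}
where the functions $F_i^k$, $k\in\Z$, are time shifts of one another. The same
substitution gives the property on which the proof rests:
\begin{itemize}
\item[$(\ast)$] The outputs of the nodes $1,\ldots,v-1$, and in particular the
vectors $\x_v^k$, involve neither $u_v$ nor $\Phi_v$.
\end{itemize}
All the nodes are measured, which means that all the functions $F_i^k$ are
known.

\subsection{Generic identifiability}

\begin{definition}[Identifiability]
Given $\Phi\in\FA$, the node function $\Phi_i$ is identifiable if
$\tilde\Phi_i=\Phi_i$ for every $\tilde\Phi\in\FA$ that yields the same
functions \eqref{eq:measured} as $\Phi$ at all the nodes.
\end{definition}

To speak of almost all dynamics, we let finitely many coefficients vary. A
\emph{parametrization} assigns to each node $i$ other than a source a finite
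set $\M_i$ of monomials in the entries of $\x_i^k$. We require that, for each
$j\in\NN_i$, the set $\M_i$ contains at least one linear monomial
$y_j^{k-\ell}$. We then write
\begin{equation}\label{eq:param}
\Phi_i=\sum_{\phi\in\M_i}P_{i,\phi}\,\phi+R_i,
\end{equation}
where $P=(P_{i,\phi})$ is the vector of real parameters and $R=(R_i)\in\FA$ is
a fixed \emph{remainder}.

\begin{definition}[Generic identifiability]\label{def:generic}
A DAG with a given set of excited nodes is generically identifiable in $\FA$
if, for all delays, every parametrization and every remainder, there is a set
$Z$ of Lebesgue measure zero such that all the node functions \eqref{eq:param}
are identifiable when $P\notin Z$.
\end{definition}

The $K$-analytic parametrization of \cite{vizuete2025} is the case where
$\M_i$ consists of the powers $(y_j^{k-\ell})^s$ with $1\le s\le K$. In the
non-additive case, finitely many mixed or constant monomials are added to it.
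Definition~\ref{def:generic} covers all these choices for every $K\ge1$,
whereas \cite[Definition~5]{vizuete2025} asks for one value of $K$. We do not
need the assumption of \cite{vizuete2025} that $\Phi_i$ actually depends on
each in-neighbor, which only restricts the families being compared.

One can also read \cite[Definition~4]{vizuete2025}, which is stated for
networks without constant terms, as requiring a single set $Z$ for all values
of the higher-order coefficients. Theorem~\ref{thm:main} provides such a set
whenever there are no constant terms. Example~\ref{ex:constant} shows that,
with constant terms, such a set need not exist.

\section{Generic rank of the Jacobian}

\begin{definition}[Linked set]
A set $S\subseteq V$ is linked if one can choose, for each $s\in S$, a
directed path from an excited node to $s$, so that no two of the chosen paths
share a node. A path may consist of a single excited node.
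\end{definition}

Fix the delays, a parametrization and a remainder. Let $\nabla y_s^k$ be the
gradient of $y_s^k$ with respect to $\uu$ at $\uu=0$. For a finite set
$W\subset V\times\Z$, let $J_W$ be the matrix with rows $\nabla y_s^k$,
$(s,k)\in W$. Only finitely many of its columns can be nonzero, and its
entries are continuous in $P$. Hence the set
\[
Z_W=\{P : \text{the rows of $J_W$ are linearly dependent}\}
\]
is closed, and in particular measurable.

\begin{proposition}\label{prop:rank}
If $S$ is linked and $W\subseteq S\times\Z$ is finite, then $Z_W$ has measure
zero.
\end{proposition}

\begin{proof}
If $S$ is empty, so is $Z_W$. Otherwise, we use induction on the largest node
$v$ of $S$.

\emph{Case 1: $v$ is excited.} Let $(v,k)\in W$. By \eqref{eq:model} and
$(\ast)$, the column of $J_W$ indexed by $u_v^{k-1}$ has a one in row $(v,k)$
and zeros elsewhere, so this row takes part in no linear relation. Thus
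$Z_W=Z_{W'}$, where $W'$ is $W$ without the pairs of the form $(v,k)$. The
induction hypothesis for the linked set $S\setminus\{v\}$ gives the claim.

\emph{Case 2: $v$ is not excited.} Then $v$ has a predecessor $p<v$ on its
path, and $p\notin S$ because the paths are disjoint. Removing $v$ from its
path shows that $S'=(S\setminus\{v\})\cup\{p\}$ is linked. Choose a linear
monomial $y_p^{k-\ell}$ in $\M_v$, and let $t$ be the entry of $P$ that
multiplies it. Let $r$ be the number of pairs $(v,k)$ in $W$, and form $W'$ by
replacing each of them by $(p,k-\ell)$. The pairs remain distinct since
$p\notin S$. By the induction hypothesis for $S'$, the set $Z_{W'}$ has
measure zero.

Take $P\notin Z_{W'}$, so that $J_{W'}$ has a minor $\mu\neq0$ of order
$|W|$, and let only $t$ vary. By $(\ast)$, the matrix $J_{W'}$ does not
change, and
\[
\nabla y_v^k=t\,\nabla y_p^{k-\ell}+b^k
\]
with $b^k$ independent of $t$. The other rows of $J_W$ and $J_{W'}$ coincide.
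Since a determinant is linear in each row, the minor of $J_W$ on the same
columns is
\[
\mu\,t^r+\text{terms of lower degree in } t,
\]
which vanishes for only finitely many $t$. Hence every line parallel to the
$t$-axis meets $Z_W\setminus Z_{W'}$ in a finite set. By Fubini's theorem,
$Z_W\setminus Z_{W'}$ has measure zero, and therefore so has $Z_W$.
\end{proof}

\section{Directed acyclic graphs}

\subsection{Sufficient condition}

The first assertion below is \cite[Theorem~1]{vizuete2025}.

\begin{theorem}\label{thm:main}
A fully measured DAG in which $\NN_i$ is linked for every node $i$ is
generically identifiable in $\FA$. Moreover, if no $\M_i$ contains the
constant monomial, the same exceptional set $Z$ serves for all the remainders
without constant or linear terms.
\end{theorem}

The proof uses two textbook facts. First, if a continuously differentiable map
$\R^q\to\R^m$ has a Jacobian of rank $m$ at some point, then its range
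contains a nonempty open set. This is the inverse function theorem
\cite{rudin1976}, applied to $m$ variables with independent columns while the
others are held fixed. Second, by the identity theorem \cite{krantz2002}, two
analytic functions on $\R^m$ that agree on a nonempty open set are equal.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W_i=\{(j,-\ell): j\in\NN_i,\ \ell\in L_{i,j}\}$, so that $J_{W_i}$ is the
Jacobian of $\uu\mapsto\x_i^0$ at $\uu=0$. By Proposition~\ref{prop:rank}, the
closed set $Z=\bigcup_i Z_{W_i}$ has measure zero.

Let $P\notin Z$, and let $\tilde\Phi\in\FA$ yield the same functions
\eqref{eq:measured} as $\Phi$. The two networks have the same outputs at every
node, and hence the same vectors $\x_i^0$. For any node $i$ other than a
source, \eqref{eq:model} gives
\[
\tilde\Phi_i(\x_i^0)=y_i^0-u_i^{-1}=\Phi_i(\x_i^0)\qquad\text{for all }\uu .
\]
Since $J_{W_i}$ has rank $m_i$, the range of $\uu\mapsto\x_i^0$ contains a
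nonempty open set. Therefore $\tilde\Phi_i=\Phi_i$.

Under the hypotheses of the second assertion, $\uu=0$ makes all the outputs
zero. By the chain rule, the gradients $\nabla y_s^k$ then depend only on the
first derivatives of the node functions at the origin. The remainder does not
contribute to these derivatives, so it does not affect $Z$.
\end{proof}

\begin{remark}[One node, one coefficient per edge]
The proof identifies $\Phi_i$ as soon as $P\notin Z_{W_i}$. Thus $\Phi_i$ is
identifiable for almost all $P$ whenever $\NN_i$ is linked, even if the
condition fails at other nodes. Also, the smallest parametrizations have
exactly one linear monomial per edge, so $|E|$ generic coefficients suffice
for any number of delays.
\end{remark}

\subsection{Role of the constant terms}

The first assertion of Theorem~\ref{thm:main} allows arbitrary constant terms.
The following example, which is not part of the proof, shows that the
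exceptional set must then be allowed to depend on the remainder.

\begin{figure}[!ht]
\centering
\begin{tikzpicture}[>=stealth,
  every node/.style={circle,draw,thick,minimum size=6mm,inner sep=0pt}]
\node (n1) at (0,0.7) {1};
\node (n2) at (0,-0.7) {2};
\node[fill=black!20] (n3) at (2,1.3) {3};
\node[fill=black!20] (n4) at (2,-1.3) {4};
\node[fill=black!20] (n5) at (5,0) {5};
\node[fill=black!20] (n6) at (1.5,0) {6};
\node[fill=black!20] (n7) at (3,0) {7};
\foreach \a/\b in {1/3,2/4,3/5,4/5,1/6,2/6,5/7,6/7}
  \draw[->] (n\a) -- (n\b);
\end{tikzpicture}
\caption{The DAG of Example~\ref{ex:constant}. Every node is measured, and the
white nodes are excited.}
\label{fig:constant}
\end{figure}

\begin{example}\label{ex:constant}
Take the DAG of Fig.~\ref{fig:constant} with all delays equal to zero. The set
$\NN_5$ is linked by the paths $1\to3$ and $2\to4$, and $\NN_7$ by
$1\to3\to5$ and $2\to6$. The in-neighbors of the nodes $3$, $4$ and $6$ are
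excited. Hence the path condition holds.

Fix $K\ge1$ and polynomials $Q_3,\ldots,Q_7$ of degree at most $K$ in the
arguments of $\Phi_3,\ldots,\Phi_7$. Assume only that the constant and linear
coefficients of $Q_3$ and $Q_4$ are nonzero. We construct an unidentifiable
network whose node functions have these Taylor polynomials of order $K$ at the
origin.

Set $\Phi_i=Q_i$ for $i=3,4,7$. The map $\Psi(z,w)=(Q_3(z),Q_4(w))$ has an
analytic local inverse sending $\Psi(0)$ to $0$, and $\Psi(0)\neq0$. By
Hermite interpolation at two distinct points, there is a polynomial $\Phi_5$
that agrees to order $K$ with $Q_5$ at $0$ and with $Q_6\circ\Psi^{-1}$ at
$\Psi(0)$. Then $\Phi_6=\Phi_5\circ\Psi$ agrees to order $K$ with $Q_6$ at
$0$. In this network $y_5^k=y_6^k$ for every excitation, so adding a multiple
of $y_5^k-y_6^k$ to $\Phi_7$ changes no output, and $\Phi_7$ is not
identifiable.
\end{example}

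Given any parametrization of this DAG, take $K$ at least as large as the
degrees of its monomials. The example shows that every $P$ with nonzero
entries becomes unidentifiable for some choice of the remaining Taylor
coefficients. Mixed terms are not the cause: if $Q_5$ and $Q_6$ have none, one
can interpolate in each variable separately, and then $\Phi_5$ and $\Phi_6$
have none either. The cause is that constant terms move the point at which a
node function is evaluated, and finitely many Taylor coefficients at the
origin do not constrain its derivatives there.

\section{Conclusions and future work}

We gave a direct proof that vertex-disjoint paths from excited nodes to the
in-neighbors of every node make a fully measured DAG with analytic dynamics
generically identifiable. The proof removes one edge at a time and varies a
single linear coefficient at each step, so that delays, mixed terms and
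constant terms require no separate treatment. The exceptional set can be
chosen independently of the nonlinear terms when there are no constant terms,
but not in general.

The argument relies on acyclicity through $(\ast)$. In a network with cycles,
a coefficient can influence the very signal that it multiplies, and the minors
need not have the form found in Proposition~\ref{prop:rank}. Whether the
induction can be adapted to such networks is not addressed here.

\end{document}
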